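# A Short Convergence Proof for Distributed Generalized Nash Equilibrium Searching in Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lu, Jing, and Wang introduced a continuous-time distributed algorithm for games with private convex inequalities and a shared linear equation. They showed that the actions, the estimates, and the multipliers all converge. We give a shorter proof under their hypotheses: compact convex action sets, a strongly monotone pseudo-gradient with a small Lipschitz constant in the opponents' actions, a connected undirected graph, and a solvable Karush–Kuhn–Tucker (KKT) system. One Laplacian potential controls all the estimators at once. Adding it to an augmented Lagrangian energy reduces the theorem to a single differential inequality, so no separate convergence analysis of the estimators is needed. The gain need not be monotone, and a small change in the proof allows its cube, instead of its square, to be integrable.**

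***Index Terms*—Augmented Lagrangian, consensus, distributed algorithm, generalized Nash equilibrium (GNE).**

## I. Introduction

A GNE is the natural solution concept for a game in which the choices open to one player depend on those of the others. When players communicate only with their neighbors, each must estimate the other actions and the multiplier of any shared constraint. A convergence proof must therefore control both the decisions and the estimates.

Several continuous-time schemes of this kind are known. For games without shared constraints, leader-following estimators were used in [2], and a passivity-based design was given in [3]. Aggregative games with shared linear equations were treated in [4]. Lu, Jing, and Wang [1] considered generally coupled costs with both private and shared constraints, and established the convergence of a distributed gradient-based projected (DGP) algorithm.

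Later work includes primal–dual controllers for games with Lipschitz pseudo-gradients [5], control barrier methods [6], and discrete-time primal–dual methods [7]. These results concern other algorithms. For the DGP algorithm, the argument in [1] is the only one known to us.

That argument has two stages. The first analyzes the estimators by means of grounded Laplacians, a diagonalization, a limit theorem for convolutions, and a double-integral estimate [1, Lemmas 3 and 4]. The second proves that an auxiliary function is jointly convex and expands the derivative of its Bregman distance. This paper proves [1, Th. 1] in full, without using any lemma of [1]. The simplifications are the following.

1) The first stage is replaced by one application of the Cauchy–Schwarz inequality (Lemma 1). A leader ignores its own entry of the Laplacian feedback, but the entries sum to zero, so the followers' entries control the missing one. This treats the action estimates and the multiplier estimates together.
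2) The Bregman construction and the joint convexity argument are removed. The equation and the inequalities are handled as one constraint, and two first-order inequalities (Lemma 2) give both the positivity and the decay of the energy.
3) Consensus and convergence follow together from one inequality, (14), which does not use monotonicity of the gain.

Several ingredients are borrowed. The Laplacian potential is from [8], and the stacking of actions with estimates follows [3]. The augmented Lagrangian is Rockafellar's [9], and estimates like those in Lemma 2 are standard for its dynamics [10], [11]. Energy methods for related centralized projection dynamics appear in [12]. From [1] we keep the idea of freezing the opponents' actions at the equilibrium, the bound on the resulting error, and the final choice of a cluster point as the reference multiplier. The part $U$ of our energy differs from the Lyapunov function of [1] by a term affine in the actions.

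Section II recalls the game and the algorithm. Section III contains the theorem and its proof. Section IV gives two examples on the role of the multipliers, and Section V concludes.

## II. Preliminaries

### A. Notations

Vectors are columns, $(a,b)$ denotes stacking, $\|\cdot\|$ is the Euclidean norm, and $s^+=\max(s,0)$. The letter $C$ denotes a positive constant that is independent of time and may change between occurrences. The projection onto a nonempty closed convex set $\mathcal D$ satisfies

$$(\xi-P_{\mathcal D}[\xi])^T(P_{\mathcal D}[\xi]-\eta)\ge0\qquad\text{for all }\eta\in\mathcal D. \tag{1}$$

We also use the fact that a differentiable convex function on an open convex set has a continuous gradient [13, Corollary 25.5.1].

### B. Problem Formulation

Player $i\in\{1,\dots,n\}$ chooses $x_i\in\Omega_i\subset\mathbb R^m$ and pays $J_i(x_i,x_{-i})$, where $x_{-i}$ collects the other actions. Put $x=(x_1,\dots,x_n)$ and $\Omega=\Omega_1\times\dots\times\Omega_n$. The feasible set is

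$$\chi=\{x\in\Omega:\ c^Tx=d,\ \ g_i(x_i)\le0\text{ for all }i\},$$

where $c=(c_1,\dots,c_n)\in\mathbb R^{nm}$ and $d\in\mathbb R$. A point $x^*\in\chi$ is a GNE if $J_i(x^*)\le J_i(x_i,x_{-i}^*)$ for every $i$ and every $(x_i,x^*_{-i})\in\chi$. The pseudo-gradient is $\Psi=(\nabla_{x_1}J_1,\dots,\nabla_{x_n}J_n)$. The communication graph has weights $a_{ik}\ge0$ and Laplacian $L$. The assumptions are those of [1].

*Assumption 1:* Each $\Omega_i$ is compact and convex, and $\chi\neq\emptyset$. Each $J_i$ is continuous on $\Omega$. The functions $g_i$ and $J_i(\cdot,x_{-i})$, for every $x_{-i}\in\mathbb R^{(n-1)m}$, are convex and differentiable on $\mathbb R^m$.

*Assumption 2:* There are constants $\mu>0$ and $0<\gamma<2\sqrt{\mu/n}$ such that:

1) $(\Psi(x)-\Psi(x'))^T(x-x')\ge\mu\|x-x'\|^2$ for all $x,x'\in\Omega$;
2) $\nabla_{x_i}J_i(x_i,\cdot)$ is $\gamma$-Lipschitz on $\mathbb R^{(n-1)m}$ for every $i$ and $x_i\in\Omega_i$.

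*Assumption 3:* The graph is undirected and connected.

To treat all the constraints together, set

$$G(x)=\big(d-c^Tx,\ g_1(x_1),\dots,g_n(x_n)\big),\qquad \mathcal K=\mathbb R\times\mathbb R^n_+,$$

and let $\nabla G$ be the transposed Jacobian of $G$. With $\lambda^*=(y^*,W^*)\in\mathbb R\times\mathbb R^n$, the KKT system [1, eq. (3)] reads

$$x^*=P_\Omega\big[x^*-\Psi(x^*)-\nabla G(x^*)\lambda^*\big],\qquad \lambda^*=P_{\mathcal K}\big[\lambda^*+G(x^*)\big]. \tag{2}$$

As in [1], $x^*$ denotes the action profile of a solution of (2), so this system is taken to be solvable (see Example 1). Let $\Lambda^*$ be the set of all $\lambda^*$ that satisfy (2) with this $x^*$.

### C. Distributed Algorithm

Player $i$ keeps an estimate $x_{ij}$ of each $x_j$, an estimate $y_i$ of the shared multiplier, and a private multiplier $\omega_i$. Write $x_{ii}=x_i$, $\mathbf x_i=(x_{i1},\dots,x_{in})$, and $W=(\omega_1,\dots,\omega_n)$. The DGP algorithm [1, eq. (6)] is

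$$\begin{cases}
\dot x_i=\alpha_t(\bar x_i-x_i)\\[2pt]
\dot x_{ij}=\sum_k a_{ik}(x_{kj}-x_{ij}),\qquad j\ne i\\[2pt]
\dot y_i=\sum_k a_{ik}(y_k-y_i)-\frac{\alpha_t}{2}\big(nc_i^Tx_i-d\big)\\[2pt]
\dot\omega_i=\frac{\alpha_t}{2}\big([\omega_i+g_i(x_i)]^+-\omega_i\big)
\end{cases} \tag{3}$$

where $x(0)\in\Omega$ and

$$\bar x_i=P_{\Omega_i}\Big[x_i-\nabla_{x_i}J_i(\mathbf x_i)+c_i\big(y_i-c^T\mathbf x_i+d\big)-[\omega_i+g_i(x_i)]^+\nabla g_i(x_i)\Big].$$

The gain $\alpha_t$ is positive and continuous, with

$$\int_0^\infty\alpha_t\,dt=\infty,\qquad\int_0^\infty\alpha_t^2\,dt<\infty. \tag{4}$$

In [1], it is also required that $\alpha_t$ be nonincreasing and that $\omega_i(0)\ge0$. Neither condition is needed here.

*Remark 1:* Put $A_t=\int_0^t\alpha_s\,ds$. Then

$$x_i(t)=\exp(-A_t)\,x_i(0)+\int_0^t\alpha_s\exp(A_s-A_t)\,\bar x_i(s)\,ds$$

is a weighted average of points of $\Omega_i$, so $x(t)$ stays in $\Omega$. Solutions exist for all $t\ge0$. Indeed, replacing $x_i$ by $P_{\Omega_i}[x_i]$ inside $\nabla_{x_i}J_i$ makes the vector field continuous everywhere without changing it for $x\in\Omega$, so Peano's theorem applies. The average above still confines $x$ to $\Omega$, and the other equations have at most linear growth. Uniqueness of solutions is not needed.

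## III. Main Results

*Theorem 1 (cf. [1, Th. 1]):* Let Assumptions 1–3 and (4) hold, and let $x^*$ solve (2) with some multiplier. Then $x^*$ is a GNE. For every solution of (3) with $x(0)\in\Omega$, there is $(y^*,W^*)\in\Lambda^*$ such that, as $t\to\infty$,

$$\mathbf x_i(t)\to x^*,\qquad y_i(t)\to y^*\quad(i=1,\dots,n),\qquad W(t)\to W^*.$$

We first put the dynamics in compact form. Let $Y=\frac1n\sum_iy_i$ and $\lambda=(Y,W)$, and define the following functions of $(x,\lambda)$:

$$p=P_{\mathcal K}[\lambda+G(x)],\qquad u=p-\lambda,\qquad F=\Psi(x)+\nabla G(x)p. \tag{5}$$

The consensus terms cancel in $\dot Y$. Thus, with $v=\bar x-x$, (3) gives

$$\dot x=\alpha_tv,\qquad\dot\lambda=\tfrac12\alpha_tu,\qquad x+v=P_\Omega[x-F-e], \tag{6}$$

where the error $e$ has blocks

$$e_i=\nabla_{x_i}J_i(\mathbf x_i)-\nabla_{x_i}J_i(x)-c_i\big(y_i-Y-c^T(\mathbf x_i-x)\big).$$

To measure disagreement, put

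$$z_i=(\mathbf x_i,y_i),\qquad z=(z_1,\dots,z_n),\qquad r=(L\otimes I_{nm+1})z,\qquad E=\tfrac12z^Tr.$$

The three nonnegative quadratic forms in $z$

$$E,\qquad\|r\|^2,\qquad\sum_i\big(\|\mathbf x_i-x\|^2+|y_i-Y|^2\big) \tag{7}$$

all vanish exactly when $z_1=\dots=z_n$, by Assumption 3. Hence each is at most a constant times any other. In particular, Assumption 2 gives $\|e\|\le C\|r\|$.

*Lemma 1:* Under the hypotheses of Theorem 1, every solution satisfies

$$\dot E\le-\tfrac1n\|r\|^2+C\alpha_t\|r\|.$$

*Proof:* Let $\hat r$ be $r$ with zeros in the positions of the true actions $x_{11},\dots,x_{nn}$. Then (3) says that $\dot z=-\hat r+\alpha_tb$, where $b$ is bounded because $x,\bar x\in\Omega$. Therefore

$$\dot E=r^T\dot z\le-\|\hat r\|^2+C\alpha_t\|r\|.$$

In each of the $nm+1$ coordinates, the entries of $r_1,\dots,r_n$ sum to zero, and at most one of them has been erased. By the Cauchy–Schwarz inequality, its square is at most $n-1$ times the sum of the squares of the others. Thus $\|r\|^2\le n\|\hat r\|^2$. ■

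Next, define

$$f(x)=\sum_i\big(J_i(x_i,x_{-i}^*)-J_i(x^*)\big).$$

This function is convex and continuously differentiable, with $f(x^*)=0$ and $\nabla f(x^*)=\Psi(x^*)$.

*Lemma 2:* Under Assumptions 1 and 2, for all $\lambda^*\in\Lambda^*$, $x\in\Omega$, and $\lambda\in\mathbb R^{n+1}$:

1) $f(x)+\lambda^{*T}u\ge0$;
2) $F^T(x-x^*)\ge\mu\|x-x^*\|^2+(p-\lambda^*)^Tu$.

*Proof:* The vector $u-G(x)=p-(\lambda+G(x))$ is nonnegative, has first entry zero, and is orthogonal to $p$. Hence $q^TG(x)\le q^Tu$ for every $q\in\mathcal K$, with equality for $q=p$. At $(x^*,\lambda^*)$, this says that $q^TG(x^*)\le0$, with equality for $q=\lambda^*$. Since $q^TG$ is convex for $q\in\mathcal K$, we obtain

$$(\nabla G(x)p)^T(x-x^*)\ge p^T\big(G(x)-G(x^*)\big)\ge p^Tu \tag{8}$$

and, starting from (1) and (2),

$$\Psi(x^*)^T(x-x^*)\ge-(\nabla G(x^*)\lambda^*)^T(x-x^*)\ge\lambda^{*T}\big(G(x^*)-G(x)\big)\ge-\lambda^{*T}u. \tag{9}$$

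Statement 1) follows from (9) and the convexity of $f$. Statement 2) is the sum of (8), (9), and the strong monotonicity inequality for $x$ and $x^*$. ■

*Proof of Theorem 1:* If $x\in\chi$ and $\lambda=0$, then $u=0$, so $f(x)\ge0$ by Lemma 2. Taking $x=(x_i,x^*_{-i})\in\chi$ shows that $x^*$ is a GNE.

Now fix any $\lambda^*\in\Lambda^*$, and add squared distances to the augmented Lagrangian of $f$:

$$U=f(x)+\tfrac12\big(\|p\|^2-\|\lambda\|^2\big)+\tfrac12\|x-x^*\|^2+\|\lambda-\lambda^*\|^2. \tag{10}$$

Since $\|p\|^2-\|\lambda\|^2=2\lambda^{*T}u+\|p-\lambda^*\|^2-\|\lambda-\lambda^*\|^2$, statement 1) of Lemma 2 gives

$$U\ge\tfrac12\|x-x^*\|^2+\tfrac12\|\lambda-\lambda^*\|^2. \tag{11}$$

Put $\Delta=\nabla f(x)-\Psi(x)$. The gradient of $\frac12\|P_{\mathcal K}[\cdot]\|^2$ is $P_{\mathcal K}[\cdot]$, as one sees coordinatewise. Hence $\nabla_xU=F+x-x^*+\Delta$ and $\nabla_\lambda U=2(p-\lambda^*)-u$. By (6),

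$$\dot U/\alpha_t=v^T(F+x-x^*)+(p-\lambda^*)^Tu+v^T\Delta-\tfrac12\|u\|^2. \tag{12}$$

Applying (1) to the projection in (6) gives $(v+F+e)^T(v+x-x^*)\le0$. By this and statement 2) of Lemma 2, the first two terms on the right of (12) sum to at most

$$-\|v\|^2-\mu\|x-x^*\|^2-e^T(v+x-x^*).$$

By Assumption 2,

$$\|\Delta\|^2\le\gamma^2\sum_i\|x_{-i}-x_{-i}^*\|^2=(n-1)\gamma^2\|x-x^*\|^2,$$

and the form $\xi^2-\gamma\sqrt{n-1}\,\xi\eta+\mu\eta^2$ is positive definite. So there is $\rho>0$ such that

$$\dot U\le-\rho\alpha_tS-\alpha_te^T(v+x-x^*),\qquad S:=\|v\|^2+\|u\|^2+\|x-x^*\|^2. \tag{13}$$

The error term is at most $C\alpha_t\|r\|$, because $x+v\in\Omega$. Add Lemma 1 and use $(C+1)\alpha_t\|r\|-\|r\|^2/n\le n(C+1)^2\alpha_t^2/4$. For $V=U+E$, this yields

$$\boxed{\ \dot V\le-\alpha_t\big(\rho S+\|r\|\big)+C\alpha_t^2.\ } \tag{14}$$

Thus $V(t)+C\int_t^\infty\alpha_s^2\,ds$ is nonnegative and nonincreasing. It follows that $V$ has a finite limit for every choice of $\lambda^*\in\Lambda^*$, that $\lambda$ is bounded by (11), and that $\int_0^\infty\alpha_t(\rho S+\|r\|)\,dt<\infty$. Since $\int_0^\infty\alpha_t\,dt=\infty$, there are times $t_k\to\infty$ along which $S\to0$, $r\to0$, and $\lambda$ tends to some $\lambda^\infty$.

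Along these times, $x\to x^*$, $p\to\lambda^\infty$, $v\to0$, $e\to0$, and $\Psi(x)=\nabla f(x)-\Delta\to\Psi(x^*)$. In the limit, the projections in (5) and (6) become (2), so $\lambda^\infty\in\Lambda^*$.

Choose $\lambda^*=\lambda^\infty$ in (10). Then $V(t_k)\to0$, and since $V$ has a limit, $V(t)\to0$. By (11), $x\to x^*$, $(Y,W)\to\lambda^\infty$, and $E\to0$. The equivalence of the forms (7) now gives $\mathbf x_i-x\to0$ and $y_i-Y\to0$ for every $i$. ■

*Remark 2:* In [1, eq. (13)], each $y_i$ in the action dynamics is replaced by the mean $Y$ without an error term. Accounting for the difference in that argument takes a further estimate, such as $\int_0^\infty\alpha_t|y_i-Y|\,dt<\infty$. Here the difference is part of $e$, and Lemma 1 already covers it.

The same proof admits more slowly decaying gains.

*Corollary 1:* Theorem 1 remains true if the second condition in (4) is replaced by $\int_0^\infty\alpha_t^3\,dt<\infty$.

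*Proof:* The integrability of $\alpha_t^2$ was not used before (14). In (13), bound the error by

$$|e^T(v+x-x^*)|\le C\|r\|\sqrt S\le\tfrac\rho2S+C\|r\|^2.$$

By Lemma 1 and (7), $\frac{d}{dt}E^{3/2}\le-\kappa\|r\|^3+C\alpha_t\|r\|^2$ for some $\kappa>0$. Hence $V=U+E^{3/2}$ satisfies

$$\dot V+\alpha_t\big(\tfrac\rho2S+\|r\|^2\big)\le C\alpha_t\|r\|^2-\kappa\|r\|^3.$$

The right side is negative unless $\|r\|\le C\alpha_t/\kappa$, so it is at most a constant times $\alpha_t^3$. The argument after (14) now applies with $\alpha_t^3$ in place of $\alpha_t^2$. ■

*Remark 3:* In both cases $\int_0^\infty\alpha_tS\,dt<\infty$. Therefore

$$\frac{\int_0^t\alpha_s\|x(s)-x^*\|^2\,ds}{\int_0^t\alpha_s\,ds}\le\frac{C}{\int_0^t\alpha_s\,ds}.$$

For $\alpha_t=1/(1+t)$, this is the $O(1/\ln t)$ bound on the weighted mean error in [1, Remark 4]. For $\alpha_t=(1+t)^{-a}$ with $1/3<a<1$, the bound is $O(t^{a-1})$.

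## IV. Examples

Take two players joined by an edge, with $m=1$, $\Omega_i=[-1,1]$, $J_i=\frac12x_i^2+x_i$, $c=(1,-1)$, and $d=0$. In both examples below, Assumptions 1–3 hold with $\mu=\gamma=1$.

*Example 1:* Let $g_i=x_i^2$. Then $\chi=\{0\}$, and (2) would require both $1-y^*=0$ and $1+y^*=0$. Thus solvability of (2) does not follow from Assumptions 1–3. It is presupposed in [1] through the definition of $x^*$, and the conclusion of the theorem cannot hold without it.

*Example 2:* Let $g_i=-x_i$. Then $x^*=0$ and

$$\Lambda^*=\{(y,\,1-y,\,1+y):\ |y|\le1\}.$$

Each of these multipliers gives a stationary solution of (3), with $\mathbf x_1=\mathbf x_2=0$ and $y_1=y_2=y$. The limiting multiplier therefore depends on the initial state. This is why the proof selects $\lambda^*$ only at the end.

## V. Conclusion

The convergence theorem of Lu, Jing, and Wang has been derived, under its original hypotheses, from one differential inequality. The zero-sum property of the Laplacian feedback replaces the separate analysis of the estimators, and two first-order inequalities handle all the constraints. The conditions on the gain have also been weakened. The upper bound on $\gamma$ enters only in (13), where $(n-1)\gamma^2<4\mu$ suffices. We have not determined whether it can be removed without further smoothness of the costs.
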